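# Convexity Helps in High Dimensions: Learning Lipschitz Convex Functions from $n^{\tilde O(\varepsilon^{-5/3})}$ Gaussian Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexity is a common structural assumption in regression, but its statistical value in high dimensions is poorly understood. Under the Gaussian measure on $\mathbb R^n$, the best known learner for 1-Lipschitz convex functions needs $n^{O(1/\varepsilon^2)}$ samples to reach error $\varepsilon$. This is also the cost of learning arbitrary Lipschitz functions. Here we show that this bound is not optimal for convex functions. For every fixed $\varepsilon$, they can be learned, properly and agnostically, from $n^{\tilde O(\varepsilon^{-5/3})}$ samples. The proof studies the minimum cuts of Hermite tensors. A tensor that cannot be described through a narrow tree network has many triples of nearly independent indices, and a positive semidefinite Hessian can put little weight on such triples.

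## 1 Introduction

Shape constraints let a learner use prior knowledge without committing to a parametric model. Convexity is a leading example, since costs, value functions and transport potentials are often convex. In a fixed dimension its benefit is well understood: it halves the exponent in the metric entropy of Lipschitz functions (Bronshtein, 1976; Guntuboyina and Sen, 2013).

Much less is known when the accuracy $\varepsilon$ is fixed and the dimension $n$ grows. Under the Gaussian measure, every 1-Lipschitz function is $\varepsilon$-close to a polynomial of degree $1/\varepsilon^2$. For general Lipschitz functions, the resulting exponent of $n$ is of the right order (Bizeul and Klartag, 2025). Ferreira Pinto et al. (2025) gave a proper agnostic learner for Lipschitz *convex* functions with the same sample size, $n^{O(1/\varepsilon^2)}$. This leaves a basic question open: is that exponent necessary, or does convexity lower it?

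Here we show that convexity lowers it. Our main idea is to count the information in the Hermite tensors of a function, in place of their degree. We show that, up to a small error, the tensors of a convex function are described by tree networks with far fewer parameters than a general tensor of the same order.

We make two contributions. In Thm. 1 we bound the metric entropy of the class by $C_\varepsilon n^{\tilde O(\varepsilon^{-5/3})}$. In Thm. 2 we obtain a sample bound of the same form for proper agnostic learning and for estimating the distance to the class. Both results concern sample size only. The learner is not computationally efficient, and the factor $C_\varepsilon$ is not explicit.

## 2 Problem Setup

### 2.1 Preliminaries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the $L^2$ norm. The letters $c,C$ denote positive absolute constants, except where $c$ names a tensor index. Let $\mathcal C_n$ be the set of 1-Lipschitz convex functions on $\mathbb R^n$, and let $\mathcal C_n^0$ contain those with mean zero. The *metric entropy* $\mathsf H(n,\varepsilon)$ is the logarithm of the largest size of an $\varepsilon$-separated subset of $\mathcal C_n^0$ in $L^2(\gamma)$.

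We call the indices of a tensor its *legs*. If $T$ is symmetric in $m$ chosen legs, then $T[x]$ is the contraction of these legs with the Wick power ${:}x^{\otimes m}{:}/\sqrt{m!}$. The other legs stay *open*. The map $T\mapsto T[x]$ is an isometry. Taking a gradient opens one more leg and multiplies by $\sqrt m$. Every $f\in\mathcal C_n^0$ has a Hermite expansion with symmetric tensors $\Psi_d$ of order $d$:
$$f=\sum_{d\ge1}\Psi_d[x],\qquad \sum_d d\,|\Psi_d|^2=\|\nabla f\|^2\le1. \tag{1}$$

### 2.2 Agnostic Learning Setting

The learner receives independent copies of a pair $(x,y)$ with $x\sim\gamma$. Let $\mathrm{opt}=\inf_{f\in\mathcal C_n}\|f(x)-y\|$. The goal is to return $\hat f\in\mathcal C_n$ with $\|\hat f(x)-y\|\le\mathrm{opt}+\varepsilon$.

### 2.3 Methods for Learning Convex Functions

**Piecewise affine fits.** In a fixed dimension, near-minimax rates are attained by combining local affine fits (Kur and Putterman, 2022). The sample sizes in these guarantees are exponential in $n$.

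**Polynomial regression.** Low-degree approximation is the standard tool in Gaussian space (Klivans et al., 2008). It underlies the learner of Ferreira Pinto et al. (2025), which is the closest earlier work, and the proper learner for Lipschitz functions of Lange et al. (2026). Ferreira Pinto et al. also prove an $n^{\mathrm{poly}(1/\varepsilon)}$ lower bound for correlational statistical query algorithms. That bound does not apply to general learners. To our knowledge, $n^{O(1/\varepsilon^2)}$ is the best previous sample bound.

## 3 Algorithm

### 3.1 Overview

We select a hypothesis from a finite cover of the class. The work lies in showing that the cover is small.

Each division of the legs of a tensor into two groups flattens it into a matrix. The logarithm of the approximate rank of this matrix behaves like the capacity of a cut in a graph. We split the tensor along minimum cuts, in the manner of Gomory and Hu (1961), until no piece splits further. If every piece has at most $K$ neighbors, then $n^{O(K)}$ parameters describe the tensor. If not, there are about $K^3$ *good triples* of legs, in which two of the legs share their information with few other legs.

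Good triples are costly for a convex function. They contribute a Gaussian random matrix to the Hessian at a randomly perturbed point. Its negative eigenvalues must be offset by the mean Hessian, and the Lipschitz condition limits how far this is possible. As a result, this part of the function has squared norm $\tilde O(d^{3/2}/K^3)$ at degrees near $d$. Only degrees $d\lesssim\varepsilon^{-2}$ matter, so $K\approx\varepsilon^{-5/3}$ suffices.

### 3.2 Learning Protocol

> **Algorithm 1.** *Input:* accuracy $\varepsilon$, confidence $\delta$, label bound $R\ge1$.
>
> 1. **Build a cover.** Take a maximal $(\varepsilon/4)$-separated subset of $\mathcal C_n^0$. Shift its members by the points of an $(\varepsilon/4)$-grid of $[-R,R]$, and call the result $\mathcal G$.
> 2. **Estimate risks.** Draw $C\log(|\mathcal G|/\delta)$ batches of $CR^4/\varepsilon^4$ samples. For $g\in\mathcal G$, let $\hat L(g)$ be the median of the batch averages of $(g(x)-y)^2$.
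>
> *Output:* a minimizer $\hat f$ of $\hat L$, and the value $\hat L(\hat f)^{1/2}$.

## 4 Theoretical Results

### 4.1 Assumptions

The entropy bound needs no further assumptions. For learning, we need only a moment bound on the labels.

**Assumption 1 (Labels).** $\mathbb E y^4\le R^4$.

### 4.2 Performance Guarantees

We state our two results with proof sketches. Appendix A contains the full proofs. Let
$$\kappa(\varepsilon)=\varepsilon^{-5/3}\log^{7/6}(1/\varepsilon).$$

#### 4.2.1 Metric Entropy

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $C_\varepsilon<\infty$ such that $\mathsf H(n,\varepsilon)\le C_\varepsilon\, n^{C\kappa(\varepsilon)}$ for all $n$.*

*Sketch of proof.* As $n\to\infty$, approximate ranks become self-adjoint operators (Sec. A.1). The events that define good triples commute (Sec. A.2). A tensor that is uncorrelated with a small dictionary of tree networks has many good triples (Prop. 1), while a convex function has little weight on them (Prop. 2). Any large family contains two functions whose difference is uncorrelated with the dictionary, and these two must be close. $\square$

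#### 4.2.2 Sample Complexity

**Theorem 2.** *Let Assumption 1 hold and let $\varepsilon,\delta\in(0,1/2)$. Alg. 1 uses at most $C'_\varepsilon R^4\big(n^{C\kappa(\varepsilon)}+\log(R/\delta)\big)$ samples. With probability at least $1-\delta$,*
$$\|\hat f(x)-y\|\le\mathrm{opt}+\varepsilon\qquad\text{and}\qquad|\hat L(\hat f)^{1/2}-\mathrm{opt}|\le\varepsilon .$$

*Sketch of proof.* We combine Thm. 1 with a union bound over the cover. $\square$

The second guarantee gives a tolerant tester for $\mathcal C_n$ with the same sample size.

#### 4.2.3 Dependence on Dimension

For fixed $\varepsilon$, the sample size is polynomial in $n$. Thm. 2 reduces the degree of this polynomial from $O(\varepsilon^{-2})$ to $\tilde O(\varepsilon^{-5/3})$. It thus improves on the earlier bound for every sufficiently small $\varepsilon$, once $n$ is large enough in terms of $\varepsilon$.

## 5 Discussion and Future Work

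We have shown that the exponent $1/\varepsilon^2$ is not optimal for Lipschitz convex functions in Gaussian space. We have not determined the optimal exponent. Our proof uses positivity of the Hessian in a single Cauchy–Schwarz step, and a finer argument may improve on $5/3$. It also remains open to make $C_\varepsilon$ explicit, which would allow $\varepsilon$ to decrease with $n$.

## References

- Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. Preprint.
- Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.*, 17.
- Ferreira Pinto Jr., R., Marcussen, C., Mossel, E., and Nadimpalli, S. (2025). Learning and testing convex functions. arXiv:2511.11498.
- Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19.
- Gohberg, I. C. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. AMS.
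- Gomory, R. E. and Hu, T. C. (1961). Multi-terminal network flows. *J. SIAM*, 9.
- Guntuboyina, A. and Sen, B. (2013). Covering numbers for convex functions. *IEEE Trans. Inf. Theory*, 59.
- Hackbusch, W. and Kühn, S. (2009). A new scheme for the tensor representation. *J. Fourier Anal. Appl.*, 15.
- Horodecki, M., Oppenheim, J., and Winter, A. (2007). Quantum state merging and negative information. *Commun. Math. Phys.*, 269.
- Klivans, A., O'Donnell, R., and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. In *FOCS*.
- Kur, G. and Putterman, E. (2022). An efficient minimax optimal estimator for multivariate convex regression. In *COLT*.
- Lange, J., Marcussen, C., and Vasilyan, A. (2026). Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700.
- Lieb, E. H. and Ruskai, M. B. (1973). Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.*, 14.
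- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8.

## A Proofs

We use two known matrix inequalities.

**Fact 1** (noncommutative Khintchine; see Tropp, 2015). *For $p\times q$ matrices $M_i$ and independent standard Gaussians $z_i$,*
$$\mathbb E\Big\|\sum z_iM_i\Big\|_{\rm op}^2\le C\log(p+q)\max\Big\{\Big\|\sum M_iM_i^\top\Big\|_{\rm op},\Big\|\sum M_i^\top M_i\Big\|_{\rm op}\Big\}.$$

**Fact 2** (Macaev; see Gohberg and Krein, 1970). *Give real labels to the rows and columns of a matrix. Zeroing the entries whose row label is larger than their column label multiplies the Schatten-4 norm by at most $C$. The same holds for the other three order relations.*

### A.1 Rank Operators

Fix a free ultrafilter on an infinite set of dimensions $n$, and take all limits along it. Bounded sequences of vectors in Hilbert spaces, modulo those whose norm tends to zero, form a Hilbert space. Until Sec. A.5, "vector" means such a sequence, and norms and inner products are limits.

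We write $[\sigma<\alpha]$ for a spectral projection, and use the same notation for conditions on several commuting operators. We identify a projection with its range. All spans are closed, and $\vee$ denotes span.

A *field* is a square-integrable random tensor in $(\mathbb R^n)^{\otimes V}$, where $V$ is a fixed finite set of legs. Deterministic tensors are a special case. A *cut* $X\subseteq V$ flattens a field $F$ into a matrix with Schatten norms $|F|_{X,p}$.

The *truncation* $T_{X,\alpha}F$ keeps, at each sample point, the nonzero singular values $s$ with $s^2\ge n^{-\alpha}|F|^2$. It has rank at most $n^\alpha$, and the remainder has operator norm at most $n^{-\alpha/2}|F|$. Both parts can be obtained by applying a projection on either side of the cut.

**Lemma 1.** *There are self-adjoint operators $0\le\sigma_X\le|X|$ on the space of fields with the following properties.*

*(a) $[\sigma_X<\alpha]$ is spanned by the fields with $\mathbb E|F|_{X,1}^2=O(n^\beta)$ for some $\beta<\alpha$. Likewise, $[\sigma_X>\alpha]$ is spanned by those with $\mathbb E|F|_{X,\infty}^2=O(n^{-\beta})$ for some $\beta>\alpha$.*

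*(b) If $[\sigma_X=\alpha]F=0$, then $[\sigma_X<\alpha]F=T_{X,\alpha}F$.*

*(c) Suppose a bounded sequence of linear maps between spaces of fields has norm $n^{o(1)}$ for both norms in (a). Then it intertwines the corresponding operators $\sigma_X$.*

*Proof.* The first family of spans in (a) is increasing and left-continuous in $\alpha$. It is zero for $\alpha\le0$ and is the whole space for $\alpha>|X|$. It therefore defines $\sigma_X$. By trace duality, a field with $\mathbb E|F|_{X,\infty}^2=O(n^{-\beta})$ lies in $[\sigma_X\ge\beta]$.

Hence $T_{X,\alpha}F\in[\sigma_X\le\alpha]$ and $F-T_{X,\alpha}F\in[\sigma_X\ge\alpha]$, and these two fields are orthogonal. Under the hypothesis of (b), their components in $[\sigma_X=\alpha]$ are opposite, so both vanish. This proves (b). In particular, $F=F-T_{X,\beta}F$ for $F\in[\sigma_X>\beta]$, which completes (a). A map as in (c) preserves both families in (a), so it intertwines the spectral projections. $\square$

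Call a family of bounded self-adjoint operators $(\sigma_X)_{X\subseteq V}$ a *cut system* if

- **(C1)** $\sigma_\emptyset=0$, $\sigma_X=\sigma_{X^c}$, and $\sigma_X,\sigma_Y$ commute whenever $X,Y$ are disjoint or nested;
- **(C2)** $[\sigma_Y<\beta]\le[\sigma_{X\cap Y}+\sigma_{X\cup Y}-\sigma_X<\beta]$ for all $X,Y,\beta$.

Condition (C2) is a spectral analogue of strong subadditivity (Lieb and Ruskai, 1973). For disjoint $X,Y$ it gives $\sigma_{X\cup Y}\le\sigma_X+\sigma_Y$. Restriction to an invariant subspace preserves both conditions. So does *merging* a set of legs into one, which discards the cuts that split it.

**Lemma 2.** *The operators of Lem. 1 form a cut system.*

*Proof.* If $X\cap Y=\emptyset$, truncation at $X$ does not increase $|F|_{Y,1}$. Lem. 1(b) applies for all but countably many $\alpha$, so the spectral projections of $\sigma_X$ preserve $[\sigma_Y<\beta]$. The nested case follows by taking complements. This gives (C1).

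For (C2), it suffices to show $\langle F,G\rangle=0$ when
$$F\in[\sigma_{X\cap Y}>\xi,\ \sigma_{X\cup Y}>\zeta,\ \sigma_X<\alpha],\qquad G\in[\sigma_Y<\beta],\qquad \xi+\zeta>\alpha+\beta.$$
Removing two truncations gives a representative $F'$ of $F$ with $|F'|_{X\cap Y,\infty}^2\le n^{-\xi}|F|^2$ and $|F'|_{X\cup Y,\infty}^2\le n^{-\zeta}|F|^2$. Let $\Pi$ project the legs in $X$ onto the singular vectors of $F'$ with $s^2\ge n^{-\alpha}|F|^2$. As in Lem. 1(b), $\Pi F'$ represents $F$. Similarly, $\Pi'G$ represents $G$ for a projection $\Pi'$ on the legs in $Y$ of rank at most $n^\beta$.

The partial trace of $\Pi$ over $X\setminus Y$ has operator norm at most $n^{\alpha-\xi}$. On the legs in $X\cup Y$ we thus have $|\Pi\Pi'|^2=\operatorname{tr}\Pi\Pi'\le n^{\alpha-\xi+\beta}$. Pointwise,
$$|\langle F',\Pi\Pi'G\rangle|\le|\Pi\Pi'|\,|F'|_{X\cup Y,\infty}|G|\le n^{(\alpha+\beta-\xi-\zeta)/2}|F||G|.$$
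The expectation of the right side tends to zero. $\square$

For disjoint sets $A,B$, define the *connectivity* $\lambda(A,B)$ by
$$[\lambda(A,B)<\alpha]=\bigvee_{A\subseteq X\subseteq B^c}[\sigma_X<\alpha].$$
We abbreviate $\{a,j\}$ to $aj$. The next lemma parallels the min-cut formula for entanglement of assistance (Horodecki et al., 2007).

**Lemma 3.** *Let $A\subseteq Z\subseteq V$. On tensors symmetric in the legs outside $Z$, the isometry $T\mapsto T[x]$ with open legs $Z$ intertwines $\lambda(A,Z\setminus A)$ with $\sigma_A$. In particular, $\sigma_A$ preserves the fields of each Hermite degree.*

*Proof.* Take a field with legs $A\sqcup B\sqcup\{j\}$ and contract $j$ with an independent Gaussian vector. This is an isometry. If the field has rank at most $n^\beta$ at cut $A$ or at cut $B$, then so does its image. If it lies in $[\sigma_A>\beta,\sigma_B>\beta]$, remove both truncations. Fact 1 then puts the image in $[\sigma_A\ge\beta]$. So the isometry intertwines $\min(\sigma_A,\sigma_{A\cup j})$ with $\sigma_A$.

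Intertwining passes to spans of spectral projections. Repeating this step proves the claim for contraction with independent Gaussians $x_1,\dots,x_m$. Finally, $T[x]$ is a constant multiple of the conditional expectation of $T(x_1,\dots,x_m)$ given $\sum x_i/\sqrt m=x$. Lem. 1(c) applies to this conditional expectation. $\square$

### A.2 Minimum Cuts

This section holds for any cut system. It adapts the uncrossing argument of Gomory and Hu (1961) to operators.

Write $\mu\preccurlyeq\mu'$ if $[\mu'<\alpha]\le[\mu<\alpha]$ for all $\alpha$. In this case $\mu'-\mu=\int([\mu<\alpha]-[\mu'<\alpha])\,d\alpha\ge0$. So $\ker(\mu'-\mu)$ consists of the vectors on which all spectral projections of $\mu$ and $\mu'$ agree. It is invariant under both operators, and any operator between them in this order agrees with them there.

For $u\in X$ and $A\subseteq X\subseteq B^c$, define the *linked* and *tight* subspaces
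$$\mathcal L(X,u)=\bigcap_{u\in X'\subseteq X}[\sigma_{X'}\ge\sigma_X],\qquad \mathcal T(X;A,B)=\ker(\sigma_X-\lambda(A,B)).$$

**Lemma 4.** *$\mathcal L(X,u)$ is invariant under the system in which $X$ is merged into $u$. If $(A\cup B)\cap X\subseteq\{u\}$, then on this subspace $\lambda(A,B)$ equals the connectivity $\lambda'(A,B)$ of the merged system. In particular, it commutes with $\sigma_X$ there.*

*Proof.* Invariance follows from (C1). Clearly $[\lambda'<\beta]\le[\lambda<\beta]$. Let $\phi\in\mathcal L(X,u)\cap[\lambda'\ge\beta]$, and let $Y$ separate $A$ from $B$. After complementing, $u\in Y$. Then $X\cup Y$ also separates them, so $\phi\in[\sigma_{X\cup Y}\ge\beta,\ \sigma_{X\cap Y}\ge\sigma_X]$. By (C2), $\phi\perp[\sigma_Y<\beta]$. Hence $\phi\in[\lambda\ge\beta]$. $\square$

**Lemma 5.** *Let $u\in A$ and $v\in B$, and let $X$ range over $A\subseteq X\subseteq B^c$.*

*(a) $\mathcal T(X;u,v)=\mathcal L(X,u)\cap\mathcal L(X^c,v)$.*

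*(b) The subspaces $\mathcal T(X;A,B)$ span the whole space.*

*(c) The subspaces $\mathcal T(X;u,v)$ span $\ker(\lambda(A,B)-\lambda(u,v))$.*

*Proof.* (a) If $\phi$ is tight, then $[\sigma_X\ge\alpha]\phi\perp[\sigma_{X'}<\alpha]$ for every $\alpha$ and every $X'$ separating $u,v$. This gives one inclusion. For the other, apply Lem. 4 twice.

(b) Merge $A$ into $u$ and $B$ into $v$, and induct on the number of legs. By (a), the orthogonal complement of $\mathcal T(\{u\};u,v)$ is spanned by the spaces $\mathcal R_X=[\sigma_X<\sigma_{\{u\}}]$ with $X\ne\{u\}$. Each $\mathcal R_X$ is invariant under $\sigma_{X'}$ for $u\in X'\subseteq X$. It is therefore spanned by its intersections with $\mathcal L(X,u)$ and with the spaces $[\sigma_{X'}<\sigma_X]$. The latter intersections lie in $\mathcal R_{X'}$. By descent, $\mathcal R_X$ lies in the span of spaces $\mathcal L(X',u)$ with $\{u\}\subsetneq X'\subseteq X$. On each of these we merge $X'$ by Lem. 4 and use the induction hypothesis.

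(c) Put $\mu=\lambda(u,v)$. Since $\mu\preccurlyeq\lambda(A,B)\preccurlyeq\sigma_X$, the space $\mathcal T(X;u,v)$ lies in the kernel and in $\mathcal T(X;A,B)$. By (b), it remains to show $\langle\phi,\chi\rangle=0$ for $\phi$ in the kernel and $\chi\in\mathcal T(X;A,B)\ominus\mathcal T(X;u,v)$.

Partition $\mathbb R$ into intervals $I=[i\tau,(i+1)\tau)$ and set $\phi_\tau=\sum_I[\sigma_X\in I][\mu\in I]\phi$. Then $\|\phi_\tau\|\le\|\phi\|$ and $\langle\phi,\chi\rangle=\langle\phi_\tau,\chi\rangle$. Also $\phi_\tau\perp[\sigma_{X'}<\sigma_X-\tau]$ whenever $X'$ is nested with $X$ and separates $u,v$. By (a), $\chi$ lies in the span of the spaces $[\sigma_{X'}<\sigma_X]$ for such $X'$. Let $\tau\to0$. $\square$

**Lemma 6.** *The operators $\lambda(u,v)$, for distinct legs $u,v$, commute with each other and preserve every $\mathcal T(Y;u',v')$.*

*Proof.* Let $\alpha\le\beta$. By Lem. 5(b), $[\lambda(u,v)<\alpha]$ is spanned by the spaces $\mathcal T(Y;u,v)\cap[\sigma_Y<\alpha]$. If $Y$ separates $w,z$, then $[\lambda(w,z)<\beta]$ fixes this space. Otherwise, by Lem. 4, it maps this space into $[\sigma_Y<\alpha]$. So the two spectral projections commute. The case $\alpha>\beta$ is symmetric.

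Let $\mathcal T=\mathcal T(Y;u,v)$. Suppose $\{w,z\}\cap Y\subseteq\{u\}$ or $\{w,z\}\cap Y^c\subseteq\{v\}$. Then $\lambda(w,z)$ commutes with $\sigma_Y$ on the corresponding linked subspace, so it preserves $\mathcal T$.

The remaining case is $w\in Y\setminus\{u\}$ and $z\in Y^c\setminus\{v\}$. The operator $\mu=\min(\lambda(w,v),\lambda(u,z))$ preserves $\mathcal T$, and we show that it equals $\lambda(w,z)$ there. By Lem. 4, on $\mathcal T$ we have $\lambda(w,v)=\lambda(w,Y^c)$ and $\lambda(u,z)=\lambda(Y,z)$. Hence $\mathcal T\cap[\mu<\alpha]\subseteq[\lambda(w,z)<\alpha]$. On $\mathcal T\cap[\mu\ge\alpha]$ we also have $\lambda(u,v)=\sigma_Y\ge\alpha$. Every cut separating $w,z$ separates one of the pairs $wv$, $vu$, $uz$. So this subspace lies in $[\lambda(w,z)\ge\alpha]$. $\square$

Comparisons among the $\lambda(u,v)$ split the space into finitely many *order types*. Within an order type we can compare these operators like numbers. They satisfy $\lambda(u,w)\ge\min(\lambda(u,v),\lambda(v,w))$. Define
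$$\lambda_Z=\min_{u\ne v\in Z}\lambda(u,v),\qquad \operatorname{val}X=\max_{u\in X,\,v\notin X}\lambda(u,v),\qquad Q_X=\bigvee_{u\in X,\,v\notin X}\mathcal T(X;u,v).$$
By Lem. 6, $\mathcal T(X;u,v)=Q_X[\operatorname{val}X=\lambda(u,v)]$. For $Z=A\sqcup B$, Lem. 5(c) gives
$$E(A|B):=\ker(\lambda(A,B)-\lambda_Z)=\bigvee_{A\subseteq X\subseteq B^c}Q_X[\operatorname{val}X=\lambda_Z].\tag{2}$$
For a set $Z$ of four legs, let $E(Z)$ be the span of $E(A|B)$ over its three splits into pairs. We call the projections $E(aj|c)$ and $E(Z)$ *events*, on three and four legs respectively. By (2), they commute with every $\lambda(u,v)$.

**Lemma 7.** *All events commute. Moreover, $E(aj|c)E(ai|c)\le E(ij|c)$.*

*Proof.* We claim that an event $E$ on $Z$ preserves $Q_X[\operatorname{val}X\le\lambda_Z]$. Take $\phi$ in this space and in one order type. If $X$ splits $Z$ into two pairs, then $E\phi=\phi$ by (2). Otherwise we may assume $|X\cap Z|\le1$. Then $\phi\in\mathcal T(X;u,v)$ for some $u,v$ with $X\cap Z\subseteq\{u\}$, because any pair in $Z$ that $X$ separates attains $\operatorname{val}X$. By Lem. 4, $E$ preserves $\mathcal L(X,u)$ and commutes with $\sigma_X$ there. It also commutes with $\lambda(u,v)$, so $E\phi\in\mathcal T(X;u,v)$. This proves the claim.

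By (2) and the claim, events on $Z$ and $Z'$ commute on $[\lambda_{Z'}\le\lambda_Z]$. By symmetry they commute everywhere.

For the inequality, work in an order type where the product is nonzero. There $\lambda(a,c)=\lambda(j,c)=\lambda(i,c)=\lambda_{ijc}$. The space $E(aj|c)$ is spanned by the spaces $\mathcal T(X;a,c)$ with $j\in X$, and $E(ai|c)$ preserves each of them. Let $\phi$ lie in one of them and in $E(ai|c)$. If $i\in X$, then $\phi\in E(ij|c)$ by (2). Otherwise Lem. 4 gives $\lambda(X\cup i,c)\phi=\lambda(ai,c)\phi=\lambda_{ijc}\phi$. Since $\lambda_{ijc}\preccurlyeq\lambda(ij,c)\preccurlyeq\lambda(X\cup i,c)$, again $\phi\in E(ij|c)$. $\square$

An *atom* is a nonzero joint eigenspace of all events within an order type. On an atom, write $a\sim_c j$ if $a=j$ or $E(aj|c)=1$. By Lem. 7 this is an equivalence relation, and $\lambda(\cdot,c)$ is constant on its classes.

For four distinct legs define
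$$\Phi(a,j;b,c)=\big[\lambda(aj,bc)\le\min\{\lambda(a,jbc),\lambda(j,abc)\}\big].$$
Informally, $\Phi$ says that $a$ and $j$ carry the same information about $b,c$. These projections need not commute, so we bound them by events. Let
$$\nu(a;b,c)=\sum_{j\notin\{a,b,c\}}E(aj|c)\Big(1-E(bc|a)\big(1-E(abcj)\big)\Big).$$

**Lemma 8.** $\sum_j\Phi(a,j;b,c)\le\nu(a;b,c)$ *for the cut system of deterministic tensors.*

*Proof.* Let $Z=\{a,b,c,j\}$. By Lem. 2 and the proof of Lem. 3, the operators $\lambda(A,Z\setminus A)$ form a cut system on $Z$. Its connectivities are the original ones. In this system, $\Phi=\mathcal L(aj,a)\cap\mathcal L(aj,j)$. By Lem. 4, $\Phi$ is invariant under connectivities that involve at most one of $a,j$, and on $\Phi$ either leg can be replaced by $aj$.

Hence $\lambda(a,c)=\lambda(j,c)=\lambda(aj,c)$ on $\Phi$, so $\Phi\le E(aj|c)$. Also, $\Phi$ commutes with $E(bc|a)$. On their intersection $\lambda(aj,bc)=\lambda(a,bc)=\lambda_{abc}=\lambda_Z$, so the intersection lies in $E(Z)$. Thus $\Phi$ is bounded by the $j$th term of $\nu$. $\square$

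We call an ordered triple of distinct legs *$r$-good* on the subspace
$$G_r(a,b,c)=[\nu(a;b,c)\le6r,\ \nu(b;a,c)\le6r].$$

### A.3 Narrow Trees or Many Good Triples

We now consider deterministic tensors with $d$ legs. Let $\ell\ge1+\log_2d$, and let $K$ be an integer with $36\ell\le K<d$.

For a partition $\pi$ of the legs, a *$\pi$-cut* is a union of parts. A *tree on $\pi$* has the parts as leaves and has internal nodes of degree three. Each of its edges defines a $\pi$-cut. Let $N_\pi$ be the smallest closed subspace that is invariant under the operators of all $\pi$-cuts and contains $\bigcap_{X\in\text{tree}}[\sigma_X<K+1]$ for every tree on $\pi$. Its projection commutes with the operators of $\pi$-cuts, and with every self-adjoint operator that commutes with them. Write $N$ for the case of singleton parts.

Let $M$ be the sum of the atoms on which, for some $r\in\{1,2,4,\dots\}$, at least $c_0(Kr/\ell)^3$ triples are $r$-good. Here $c_0>0$ is a small absolute constant.

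**Lemma 9.** *If some relation $\sim_o$ has at least $K/2$ classes on an atom, then the atom lies in $M$.*

*Proof.* Call a cut $X$ *present* if $Q_X$ does not vanish on the atom. An event equals one exactly when one of its cuts in (2) is present. Call $\lambda(a,o)$ the *level* of $a$. Take $a,b,c$ in distinct classes.

Suppose $a$ has a lower level than $c$, and $a\sim_cj$. Then some present $X$ contains $a,j$, omits $c$, and has $\operatorname{val}X=\lambda(a,c)=\lambda(a,o)<\lambda(c,o)$. So $o\notin X$. Also $\lambda(j,o)=\lambda(j,c)=\operatorname{val}X$, and hence $a\sim_oj$. Thus $\nu(a;b,c)$ is at most the size of the class of $a$.

Suppose next that $a,b,c$ have the same level $\alpha$. By Lem. 5(b), some present cut of value $\alpha$ contains $a$ and omits $o$. It omits $b,c$, since they are not equivalent to $a$. Therefore $\lambda(a,c)=\lambda_{abc}=\alpha$ and $E(bc|a)=1$. If $j$ contributes to $\nu(a;b,c)$, then $\lambda(j,c)=\alpha$ and $E(abcj)=1$. So a present cut of value $\alpha$ splits the four legs into pairs. The pair on the side without $o$ is equivalent under $\sim_o$. Hence $j$ lies in one of the three classes.

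For some power of two $r$, there are $p\ge K/(2\ell)\ge18$ classes with size in $[r,2r)$. Either at least $p/3$ of them have one level, or at least $p/3$ lie strictly below at least $p/3$ others. In the first case take $a,b,c$ at that level. In the second take $a,b$ from the lower group and $c$ from the upper group. Each case gives at least $c_0(Kr/\ell)^3$ triples that are $r$-good. $\square$

**Proposition 1.** $N^\perp\subseteq M$.

*Proof.* Let $\pi=\{A_1,\dots,A_m\}$, choose representatives $u_i\in A_i$, and let $\mathcal S=\bigcap_i\mathcal L(A_i,u_i)$. We prove $\mathcal S\cap N_\pi^\perp\subseteq M$ by induction on $m$. Singleton parts give the proposition.

By Lem. 4, $\mathcal S$ carries the merged system of $\pi$-cuts, and this system computes all connectivities among representatives. On $\mathcal S$ we have $s_i:=\sigma_{A_i}\le1$. If $m\le K$, subadditivity gives $\mathcal S\subseteq N_\pi$, and there is nothing to prove. Assume $m>K$.

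*Splitting.* Call a $\pi$-cut *nontrivial* if it has at least two parts on each side. Let $X$ be nontrivial, let $u\in X$ and $v\notin X$ be representatives, and let $\phi\in\mathcal S\cap N_\pi^\perp\cap\mathcal T(X;u,v)$. Form $\pi_1$ by merging $X^c$ with representative $v$, and $\pi_2$ by merging $X$ with representative $u$.

The operators of $\pi_1$-cuts commute with those of $\pi_2$-cuts, and trees on $\pi_1$ and $\pi_2$ glue to a tree on $\pi$. Hence $N_{\pi_1}N_{\pi_2}\le N_\pi$, and
$$\phi=(1-N_{\pi_1})\phi+N_{\pi_1}(1-N_{\pi_2})\phi.$$
By Lem. 5(a) in the merged system, $\mathcal S\cap\mathcal T(X;u,v)$ is defined inside $\mathcal S$ by $\pi_1$-cuts and $\pi_2$-cuts. Both projections therefore preserve it. It lies in the linked subspaces required for $\pi_1$ and for $\pi_2$. By induction, both terms lie in $M$.

It remains to treat $\phi\in\mathcal S$ that is orthogonal to all nontrivial tight subspaces of the merged system. The $s_i$ commute with that system, so we may assume that their order, including ties, is fixed on $\phi$. Let $s_1$ be largest.

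*Case 1: $s_i<s_1$ for at least $m/2$ indices.* Take two such indices $i,i'$. The only trivial cut that contains $A_i\cup A_{i'}$ and omits $A_1$ is $A_1^c$. By Lem. 5(a), $\mathcal T(A_1^c;u_i,u_1)\subseteq[s_1\le s_i]$. So (2), in the merged system, gives $E(u_iu_{i'}|u_1)\phi=0$. On every atom that $\phi$ meets, $\sim_{u_1}$ has at least $K/2$ classes. Lem. 9 gives $\phi\in M$.

*Case 2: $s_i=s_1$ for at least $m/2$ indices.* By (2), $E(Z)\phi=0$ for every set $Z$ of four representatives.

We claim that $\phi\in\mathcal T(A_i;u_i,u_{i'})$ whenever $s_i\le s_{i'}$ and $i\ne i'$. On $\mathcal S$ this space is $[s_i=\lambda(u_i,u_{i'})]$, whose projection preserves all tight subspaces of the merged system by Lem. 6. The component of $\phi$ outside it is thus orthogonal to the nontrivial tight subspaces for $u_i,u_{i'}$. It is also orthogonal to both trivial ones, since $s_i\le s_{i'}$. By Lem. 5(b), it vanishes.

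These tightness relations and the identities $E(Z)\phi=0$ survive projection onto an order type, so fix one. With $\alpha=\operatorname{val}A_1$, we have $\operatorname{val}A_i\le\alpha$ for all $i$. The set $J=\{u_1\}\cup\{j:\lambda(j,u_1)\ge\alpha\}$ meets at least $m/2$ parts. Call the nonempty sets $J\cap A_i$ *blocks*. Legs in different blocks have connectivity exactly $\alpha$, so $\phi\in\mathcal L(A_i,j)$ for every $j\in J\cap A_i$.

By Lem. 4, such legs can replace the representatives. Hence $E(Z)\phi=0$ whenever $Z$ meets four blocks. If $a,b,c$ lie in different blocks, the part containing $a$ shows that $E(bc|a)\phi=\phi$. Any $j$ with $a\sim_cj$ belongs to $J$. So on the atoms that $\phi$ meets, $\nu(a;b,c)$ is at most the total size of the three blocks. For some power of two $r$, at least $K/(2\ell)$ blocks have size in $[r,2r)$. This gives $\phi\in M$. $\square$

### A.4 Convex Functions Have Little Weight on Good Triples

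**Proposition 2.** *For any sequence of functions $f\in\mathcal C_n^0$, any $D\ge4$ and any $r\ge1$,*
$$\omega:=\sum_{D\le d<2D}\|G_r(1,2,3)\Psi_d\|^2\le C\sqrt{r\log D}\;D^{-3/2}.$$

Let $S_d=G_r(1,2,3)\Psi_d$. Our definitions respect permutations of legs. So $S_d$ is symmetric in legs $1,2$ and in legs $4,\dots,d$, and we choose representatives with these symmetries. Put $S=\sum_dS_d[x]$, with open legs $(a,b,c)=(1,2,3)$. Then $\|S\|^2=\omega$.

Let $S^{(1)},\dots,S^{(n)}$ be the slices of $S$ along $c$. They are symmetric matrices. We view $S$ as the $n\times n^2$ matrix $[S^{(1)}\cdots S^{(n)}]$. Let $\Xi=\nabla S$, with new leg $j$, viewed as a matrix with row index $a$. Define
$$\tilde S=\Big[S,\ \ \frac{\Xi}{\log n},\ \ \frac{\sqrt{1+|S|^2+|\Xi|^2}}{n}I\Big],\qquad W=(\tilde S\tilde S^\top)^{1/2}.$$
Since $S$ has bounded degree, the last two blocks and their gradients tend to zero in $L^2$. Hence $\|W\|^2=\omega$. The matrix $W$ is smooth in $x$ and positive definite, with condition number at most $2n$.

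On fields with legs $j,a,b$, let $\Theta=[\sigma_j<\min(\sigma_a,\sigma_b)]$.

**Lemma 10.** $\|(1-\Theta)\nabla W\|^2\le24r\omega$.

*Proof.* Differentiating $W^2=\tilde S\tilde S^\top$ shows that $\partial_jW$ equals $\int_0^\infty e^{-sW}(\partial_j\tilde S)\tilde S^\top e^{-sW}ds$ plus its transpose. The integral is a contraction of $\partial_j\tilde S$. Indeed, $\tilde S=WO$ with $OO^\top=I$, and in an eigenbasis of $W$ the integral multiplies the entries of $(\partial_j\tilde S)O^\top$ by $w_b/(w_a+w_b)$. In the limit, $\nabla W$ is therefore $\Gamma\Xi$ plus its transpose in $a,b$, where
$$(\Gamma\Xi)_j=\int_0^\infty e^{-sW}\,\Xi_j\,S^\top e^{-sW}\,ds.$$
The map $\Gamma$ is an integral of products of an operator on $a$ and an operator from $bc$ to $b$. The integral of their norms is at most $\int_0^\infty\|We^{-sW}\|_{\rm op}ds=O(\log n)$. By Lem. 1(c), $\Gamma$ intertwines $(\sigma_j,\sigma_a,\sigma_{bc})$ with $(\sigma_j,\sigma_a,\sigma_b)$. We split $\Xi$ into three spectral parts.

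*(i) The part in $[\sigma_j<\sigma_{bc}\le\sigma_a]$.* Its image under $\Gamma$, and the transpose of that image, lie in $\Theta$.

*(ii) The part in $[\sigma_a<\sigma_{bc}]$.* We show that its image is zero. It suffices to treat $[\sigma_a<\alpha,\ \sigma_{bc}>\alpha']\Xi$, where $\alpha<\alpha'$ carry no spectral mass. By Lem. 1(b,c), this field is $\Pi\Xi\Pi'$. Here $\Pi$ implements $T_{a,\alpha}$ on leg $a$, and $1-\Pi'$ implements $T_{bc,\alpha'}$ on legs $bc$. By construction, $W^2\succeq n^{-\alpha}|\Xi|^2\Pi/\log^2n$. Since $1/(w_a+w_b)\le1/w_a$, pointwise
$$|\Gamma(\Pi\Xi\Pi')|^2\le\|W^{-1}\Pi\|_{\rm op}^2\;|\Xi\Pi'|_{bc,\infty}^2\;|S|^2\le n^{\alpha-\alpha'}(\log n)^2|S|^2.$$
The expectation of the right side tends to zero.

*(iii) The part in $[\sigma_{bc}\le\min(\sigma_a,\sigma_j)]$.* By Lem. 3, symmetry and Lem. 8, its squared norm is
$$\sum_d(d-3)\|\Phi(1,4;2,3)S_d\|^2=\sum_d\sum_{j=4}^d\|\Phi(1,j;2,3)S_d\|^2\le6r\omega.$$
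Adding the transpose costs a factor of at most four. $\square$

Let $P_t$ be the Ornstein–Uhlenbeck semigroup and set $t=1/D$. For independent $x,z\sim\gamma$, define
$$H(x,z)=(\nabla^2P_tf)\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z\big),\qquad \bar H(x)=\mathbb E_zH(x,z).$$
Convexity gives $H\succeq0$, and (1) gives $\|H\|^2\le D$.

**Lemma 11.** $\langle\bar H,W\rangle\le C\sqrt{r\omega\log D}$.

*Proof.* Expand $W=\sum_mW_m[x]$ and $\bar H=\sum_m\bar H_m[x]$ by Hermite degree. Then
$$\bar H_m=e^{-2t(m+1)}\sqrt{(m+2)(m+1)}\,\Psi_{m+2}.$$
The tail of the series for $\bar H$ is small uniformly in $n$, so we may take limits term by term.

Label the legs $b,0,1,\dots,m$, with $a=0$. The operators $\lambda_i=\lambda(i,b)$ commute. Let $\rho_i=\sum_{i'=0}^m[\lambda_{i'}\ge\lambda_i]$. Then $\sum_i\rho_i^{-1}\le1+\log(m+1)$. Since $\bar H_m$ is symmetric, (1) gives
$$\sum_m\langle\bar H_m,\rho_0^{-1}\bar H_m\rangle\le\sum_m\frac{1+\log(m+1)}{m+1}\|\bar H_m\|^2\le C\log D.$$

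Now open the legs $j=1$, $a$ and $b$. By Lem. 3, $\lambda_1$ and $\lambda_0$ become $\min(\sigma_j,\sigma_b)$ and $\min(\sigma_a,\sigma_b)$. So $[\lambda_1<\lambda_0]$ becomes $\Theta$, and
$$\sum_m\langle W_m,\rho_0W_m\rangle=\|W\|^2+\sum_mm\,\|[\lambda_1\ge\lambda_0]W_m\|^2\le\|W\|^2+\|(1-\Theta)\nabla W\|^2.$$
By Lem. 10 this is at most $25r\omega$. The Cauchy–Schwarz inequality finishes the proof. $\square$

*Proof of Prop. 2.* Let $S(z)=\sum_cz_cS^{(c)}$. Gaussian integration by parts in $z$ and the identity $\langle\Psi_d,S_d\rangle=\|S_d\|^2$ give
$$\langle H,S(z)\rangle=\sqrt{1-e^{-2t}}\sum_de^{-t(2d-3)}\sqrt{d(d-1)(d-2)}\,\|S_d\|^2\ge D\omega/C.\tag{3}$$

For an upper bound, fix $x$ and use an eigenbasis of $W$. Let $U_c$ keep the entries of $S^{(c)}$ with $w_a>w_b$, and half of each entry with $w_a=w_b$. Then $S^{(c)}=U_c+U_c^\top$. Put $Y_c=W^{-1/2}U_c$ and $Y=\sum_cz_cY_c$. Since $H\succeq0$,
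$$\operatorname{tr}(HS(z))=2\operatorname{tr}(HW^{1/2}Y)\le2\big(\operatorname{tr}HW\big)^{1/2}\big(\operatorname{tr}HY^\top Y\big)^{1/2}.\tag{4}$$
Wick's formula gives
$$\mathbb E_z|Y^\top Y|^2\le\Big|\sum_cY_cY_c^\top\Big|^2+2\Big|\sum_cY_c^\top Y_c\Big|^2.$$
The two squared norms on the right are the fourth powers of the Schatten-4 norms of the block row and the block column formed by the $Y_c$.

Since $\sum_c(S^{(c)})^2\preceq W^2$, the block row $(W^{-1/2}S^{(c)})_c$ and the block column $(S^{(c)}W^{-1/2})_c$ have Schatten-4 norm at most $|W|^{1/2}$. The row $(Y_c)_c$ arises from the first by averaging two operations of the kind in Fact 2. The column $(Y_c)_c$ arises from the second by the same operations and the entrywise factor
$$(w_b/w_a)^{1/2}=\int_0^1\mathbf 1\{\theta^2w_a\le w_b\}\,d\theta\qquad(w_a\ge w_b).$$
Fact 2 therefore yields $\mathbb E_z|Y^\top Y|^2\le C|W|^2$.

Taking expectations in (4) and using Lem. 11,
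$$\langle H,S(z)\rangle^2\le C\langle\bar H,W\rangle\,\|H\|\,\|W\|\le C\omega\sqrt{rD\log D}.$$
Together with (3), this proves the proposition. $\square$

### A.5 Proof of Thm. 1

Set $k=\lceil16/\varepsilon^2\rceil$, $\ell=1+\log_2k$ and $K=\lceil C_1\varepsilon^{-5/3}\ell^{7/6}\rceil$, where $C_1\ge36$ is a large absolute constant. By (1), $\mathsf H(n,\varepsilon)$ is finite for each $n$. So it suffices to prove $\mathsf H(n,\varepsilon)\le n^{3K+7}$ for all large $n$. Suppose this fails for infinitely many $n$, and take the ultrafilter on these $n$.

*The dictionary.* For $d\le K$, take a $(1/n)$-net of the unit ball of tensors of order $d$. For $K<d\le k$, take a $(1/n)$-net of the tensors in the unit ball that have rank at most $n^{K+1}$ at every cut of some tree.

Choosing nested orthonormal bases along the tree gives the hierarchical format of Hackbusch and Kühn (2009). It expresses such a tensor multilinearly through at most $2d$ matrices, each with operator norm at most one and at most $n^{3K+3}$ entries. So the nets have logarithmic size $O_\varepsilon(n^{3K+3}\log n)$.

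Let $\mathcal D_n$ consist of all tensors obtained from these nets by at most $n$ truncations. A truncation has at most $2^k(n^k+1)$ possible outcomes. Thus $\log|\mathcal D_n|\le n^{3K+4}$ for large $n$.

Consider the span of the sequences of order $d$ that use a bounded number of truncations. By Lem. 1(b), it is invariant under every $\sigma_X$. It also contains $\bigcap_{X\in\text{tree}}[\sigma_X<K+1]$ for each tree. Indeed, we can truncate at each cut of the tree in turn. This does not change the limit vector and does not increase the ranks at the other cuts of the tree. So this span contains $N$.

*Two functions with the same description.* We use the greedy decomposition of Frieze and Kannan (1999). Start with the residual $(\Psi_d)_{d\le k}$, which has norm at most one. While some $T\in\pm\mathcal D_n$ has inner product above $1/n$ with the residual, subtract $T/n$. Each step lowers the squared norm by at least $n^{-2}$. So there are at most $(2|\mathcal D_n|+1)^{n^2}<\exp(n^{3K+7})$ possible transcripts.

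Two functions $f,f'\in\mathcal C_n^0$ with $\|f-f'\|\ge\varepsilon$ therefore share a transcript. Their differences $\Delta_d=\Psi_d-\Psi_d'$ have inner product at most $2/n$ in absolute value with each member of $\mathcal D_n$. In the limit, $\Delta_d=0$ for $d\le K$ and $\Delta_d\in N^\perp$ for $K<d\le k$. By Prop. 1, $\Delta_d=M\Psi_d-M\Psi_d'$ in the latter range.

*The two functions are close.* By the definition of $M$ and the symmetry of $\Psi_d$,
$$\|M\Psi_d\|^2\le\sum_{r=1,2,4,\dots}\frac{d^3\ell^3}{c_0K^3r^3}\,\|G_r(1,2,3)\Psi_d\|^2.$$
Apply Prop. 2, and sum over $r$ and over powers of two $4\le D\le k$. For large $C_1$,
$$\sum_{K<d\le k}\|M\Psi_d\|^2\le\frac{Ck^{3/2}\ell^{7/2}}{K^3}\le\frac{\varepsilon^2}{64}.$$
The same bound holds for $f'$. By (1), degrees above $k$ contribute at most $2/\sqrt k\le\varepsilon/2$ to $\|f-f'\|$. Hence $\lim\|f-f'\|\le3\varepsilon/4$, a contradiction. $\square$

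### A.6 Proof of Thm. 2

By Thm. 1, $\log|\mathcal G|\le C_{\varepsilon/4}\,n^{C\kappa(\varepsilon)}+\log(CR/\varepsilon)$. This gives the sample bound.

Shifting $f\in\mathcal C_n$ to have mean $\mathbb Ey\in[-R,R]$ does not increase its error. So some $g\in\mathcal G$ has error at most $\mathrm{opt}+\varepsilon/2$.

Gaussian concentration and Assumption 1 give $\mathbb E(g(x)-y)^4\le CR^4$ for all $g\in\mathcal G$. By Chebyshev's inequality, each batch average is within $\varepsilon^2/8$ of $\|g(x)-y\|^2$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all medians are this accurate with probability at least $1-\delta$. On this event,
$$\|\hat f(x)-y\|^2\le(\mathrm{opt}+\varepsilon/2)^2+\varepsilon^2/4\le(\mathrm{opt}+\varepsilon)^2$$
and
$$\mathrm{opt}^2-\varepsilon^2/8\le\hat L(\hat f)\le(\mathrm{opt}+\varepsilon/2)^2+\varepsilon^2/8.$$
Both guarantees follow. $\square$
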